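# Learning from A Single Markovian Trajectory with Hidden States: Two Gradients per Sample Give an ε⁻² Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic non-convex optimization along one trajectory of an unknown finite Markov chain, when the algorithm sees gradients but not states. For mean-squared smooth objectives, Sun and Wei reach an $\epsilon$-critical point with $\mathcal O(\tau_{mix}\pi_{min}^{-1/2}\epsilon^{-3})$ samples and two gradients per sample, and they state that the exponent 3 is optimal. We show that, with the same access, $\tilde{\mathcal O}(\tau_{hit}\pi_{min}^{-2}\epsilon^{-2})$ samples suffice for small $\epsilon$, even without mean-squared smoothness. Over chains with hitting time at most $\tau$, this is $\tilde{\mathcal O}(\tau^3\epsilon^{-2})$. For smooth objectives we prove a matching lower bound against all randomized algorithms that evaluate a constant number of gradients per sample. The second gradient is essential: with only one, lower bounds of order $\epsilon^{-4}$ (smooth) and $\epsilon^{-3}$ (mean-squared smooth) hold, up to a logarithm, on chains of logarithmic hitting time.

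## 1 Introduction

Stochastic gradient methods are usually analyzed with independent samples. In reinforcement learning, random-walk decentralized training and MCMC, the samples are instead consecutive states of a Markov chain. Often the chain is unknown and cannot be restarted.

In this setting, batched SGD-type methods find an $\epsilon$-critical point with $\tilde{\mathcal O}(\tau_{mix}\epsilon^{-4})$ samples under bounded noise [4, 6]. Sun and Wei [13] assume only stationary second moments and mean-squared smoothness. Their algorithm, MaC-SPIDER, needs $\mathcal O(\tau_{mix}\pi_{min}^{-1/2}\epsilon^{-3})$ samples. It evaluates two gradients on each sample and never sees the state. The recent extension to constrained problems by Peng [12] has the same exponent.

We ask whether the finiteness of the chain can be exploited when its states are hidden and their probabilities are unknown. Our contributions are the following.

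- We propose Cell-Decoding SPIDER (CD-SPIDER). With the oracle of MaC-SPIDER, it lowers the exponent of $1/\epsilon$ from 3 to 2 on every finite irreducible chain. It does not need mean-squared smoothness.
- We prove a lower bound of order $\tau^3\epsilon^{-2}$ for smooth objectives, which CD-SPIDER matches up to logarithms. For mean-squared smooth objectives the lower bound has order $\tau^{3/2}\epsilon^{-2}$. These replace the lower bounds stated in [13], which cannot hold (Remark 4.5).
- We show that no bound of the form $\mathrm{poly}(\tau)\,\tilde{\mathcal O}(\epsilon^{-2})$ is possible with one gradient per sample.

**Variance reduction on finite state spaces.** Our outer loop is SPIDER [8]. Two earlier works are closest to our use of finiteness. Even's MC-SAG [7] attains $\tilde{\mathcal O}(\tau_{hit}\epsilon^{-2})$ for smooth components, but it uses the identity of the current state and the stationary weights. Arjevani, Daniely, Jegelka and Lin [3] treat convex finite sums with hidden indices under independent uniform sampling. With $n$ components, they recover exact gradients by rounding observed frequencies to multiples of $1/n$.

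Such rounding is unavailable for arbitrary unknown weights. We instead recover integer relations between level sets of the stochastic gradient. The analysis uses two classical devices: the counting bound for families with distinct subset sums (see [10]) and determinant doubling [1].

**Lower bounds for stochastic optimization.** Carmon et al. [5] introduced the chain function behind the $\Omega(\epsilon^{-2})$ bound for exact gradients. Arjevani et al. [2] added gated noise to obtain $\Omega(\epsilon^{-4})$ and $\Omega(\epsilon^{-3})$ for independent samples. Our hard function adapts both constructions. The instances of [2, 13] hide each new direction in an outcome of probability $\mathcal O(\epsilon^2)$, which forces a hitting time of order at least $\epsilon^{-2}$. In our instances all states have comparable probability.

## 2 Problem Formulation

The objective is
$$F(x)=\mathbb E_{s\sim\pi}[f(x;s)],\qquad x\in\mathbb R^d,$$
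where $\pi$ is the stationary law of an irreducible chain $P$ on a finite set $\mathcal S$. The trajectory $s_1,s_2,\dots$ starts from an arbitrary state. We write $g(x;s)=\nabla f(x;s)$. For a function $h$ on $\mathcal S$, let $\pi h=\mathbb E_\pi h$ and $\|h\|_\pi^2=\mathbb E_\pi\|h\|^2$.

### 2.1 Function class

The class $\mathcal F(\Delta,L)$ consists of the functions with $L$-Lipschitz gradient and $F(0)-\inf F\le\Delta$.

### 2.2 Algorithm class

An algorithm in $\mathbf A(M)$ chooses up to $M$ points in round $t$, using earlier answers and private randomness. It receives $g(x;s_t)$ at each chosen point, and the chain advances one step. After $N$ rounds it outputs $\hat x$. Every step of the chain counts as a sample.

As in [13], the algorithm's decisions depend only on the returned gradients. We do not require it to be zero-respecting.

### 2.3 Markov-Chain Classes

**Definition 2.1.** Let $\tau_w=\inf\{t\ge1:s_t=w\}$. Define
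$$\tau_{hit}=\max_{v,w}\mathbb E[\tau_w\mid s_0=v],\qquad \tau_{mix}=\inf\{t\ge1:\max_s d_{TV}(P^t(s,\cdot),\pi)\le1/4\}.$$
For an integer $\tau$, the class $\mathcal M(\tau)$ contains the chains with $\tau_{hit}\le\tau$.

We use two standard facts [11]: $\mathbb E[\tau_w\mid s_0=w]=1/\pi(w)$, and $d_{TV}(P^{j\tau_{mix}}(s,\cdot),\pi)\le2^{-j}$. With $\pi_{min}=\min_s\pi(s)$, the first gives
$$|\mathcal S|\le1/\pi_{min}\le\tau_{hit}.$$

### 2.4 Oracle Classes

**Assumption 2.2.** $\|g(x;\cdot)-\nabla F(x)\|_\pi\le\sigma$ for all $x$.

**Assumption 2.3.** $\|g(x;\cdot)-g(y;\cdot)\|_\pi\le L\|x-y\|$ for all $x,y$.

The *smooth setting* requires $F\in\mathcal F(\Delta,L)$, $P\in\mathcal M(\tau)$ and Assumption 2.2. The *mean-squared smooth setting* adds Assumption 2.3.

### 2.5 Sample Complexity Measures

Let $N^\epsilon_{sm}(M)$ be the least $N$ such that, in every dimension, some algorithm in $\mathbf A(M)$ achieves $\mathbb E\|\nabla F(\hat x)\|\le\epsilon$ on all instances of the smooth setting. Define $N^\epsilon_{ms}(M)$ likewise for the mean-squared smooth setting.

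Here the algorithm is chosen before the instance. In [13] it may depend on the instance, which only makes upper bounds easier. The symbols $\tilde{\mathcal O}$ and $\tilde\Theta$ hide powers of
$$\Lambda=\log\big(3\tau+(L\Delta+\sigma^2)/\epsilon^2\big).$$

## 3 Algorithm-independent Lower Bounds

The following theorem is proved in Appendices A–C.

**Theorem 3.1.** *Fix $M\ge1$. There are constants $c,C>0$, depending only on $M$, with the following properties.*

*(1) If $\tau\ge C\Lambda^2$ and $\min\{L\Delta,\sigma^2\}\ge C\tau^3\epsilon^2$, then*
$$N^\epsilon_{sm}(M)\ge\frac{c\,\tau^3L\Delta}{\Lambda^3\epsilon^2},\qquad N^\epsilon_{ms}(M)\ge\frac{c\,\tau^{3/2}L\Delta}{\Lambda^2\epsilon^2}.$$

*(2) If $\min\{\tau,\sigma^2/\epsilon^2\}\ge C\Lambda$ and $L\Delta\ge C\sigma\epsilon$, then*
$$N^\epsilon_{sm}(1)\ge\frac{c\,L\Delta\sigma^2}{\Lambda\epsilon^4},\qquad N^\epsilon_{ms}(1)\ge\frac{c\,L\Delta\sigma}{\Lambda\epsilon^3}.$$

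**Remark 3.2.** The hard chains have $\tau_{mix}=1$, and the bounds hold even if the chain is known. The difficulty lies in identifying which states produced a given gradient.

## 4 Min-max Optimality with Two Gradients per Sample

Fix an integer $n$ with $1/\pi_{min}\le n\le\tau$. The choice $n=\tau$ is always valid. Proofs for this section are in Appendix D.

The outer loop is SPIDER, with its large batch replaced by a routine called Decode.

**Algorithm 1: CD-SPIDER**

1. Input: accuracy $\alpha$ and integers $T,R,M_2,\Gamma$. Set $x_0=0$.
2. For $t=0,\dots,T-1$:
   - If $R$ divides $t$, set $v_t=\mathrm{Decode}(x_t)$.
   - Otherwise keep every $\Gamma$-th of the next $\Gamma M_2$ samples. Let $v_t$ be $v_{t-1}$ plus the average of $g(x_t;s)-g(x_{t-1};s)$ over the kept samples.
   - Set $x_{t+1}=x_t-(\alpha/L)\,v_t/\|v_t\|$, with $0/0=0$.
3. Output $\hat x$ uniformly from $x_0,\dots,x_{T-1}$.

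We first control the empirical law of a batch. For a law $\mu$ on $\mathcal S$, put
$$\chi(\mu)^2=\sum_s\frac{(\mu(s)-\pi(s))^2}{\pi(s)}.$$

**Lemma 4.1.** *Let $\hat\pi$ be the empirical law of the next $b\ge\tau$ samples. Conditionally on the past, for every integer $\ell\ge1$,*
$$\chi(\mathbb E\hat\pi)\le\frac\tau b,\qquad \mathbb E\chi(\hat\pi)^2\le\frac{8\tau}b,\qquad \mathbb P\Big(\chi(\hat\pi)>5\ell\sqrt{\tau/b}\Big)\le e^{-\ell}.$$

**Cells.** A *cell* of $x$ is a nonempty level set $B=\{s:g(x;s)=g_B\}$. The algorithm stores it as the pair $(x,g_B)$, and one query at $x$ tells whether the current state belongs to it. We have
$$\nabla F(x)=\sum_B\pi(B)\,g_B.$$
The values $g_B$ are observed exactly, so only the masses are unknown. Measuring them afresh would cost order $\epsilon^{-2}$ samples at every iterate.

Decode measures masses accurately at only $\tilde{\mathcal O}(n)$ points and deduces all the others. Two facts make this possible. First, any long list of subsets of $\mathcal S$ satisfies a linear relation with coefficients in $\{-1,0,1\}$. Second, an integer combination $q$ of indicators satisfies either $q=0$ or $\|q\|_\pi^2\ge1/n$. Since $\|q\|_\pi^2$ involves only pairwise intersections, two-point queries can certify a relation among many cells.

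**Memory.** Decode keeps the following objects, all initially empty.

- Reference points $y_1,\dots,y_m$ and their cells. The letter $A$ ranges over these stored cells, counted separately for each reference point.
- Estimates $p_A$ of $\pi(A)$ and $G_{AA'}$ of $\pi(A\cap A')$.
- A sublist $E_1,\dots,E_\kappa$ of the stored cells, called the basis. For $a\in\mathbb R^\kappa$, write $q_a=\sum_ia_i\mathbb 1_{E_i}$.
- A code $a_A\in\{-1,0,1\}^\kappa$ for each stored cell, intended to satisfy $q_{a_A}=\mathbb 1_A$. The code of $E_i$ is the $i$-th unit vector.

For a formal combination $q=\sum_Ac_A\mathbb 1_A$, let $[q]=\sum_{A,A'}c_Ac_{A'}G_{AA'}$. This estimates $\|q\|_\pi^2$. Define
$$\Sigma=\sum_A\frac{a_Aa_A^\top}{p_A}\succeq I,\qquad \mathrm{lev}(a)=a^\top\Sigma^{-1}a.$$

Group the vectors $a\in\{-1,0,1\}^\kappa$ with $\mathrm{lev}(a)\le1$ by the relation $[q_a-q_{a'}]<1/(2n)$. Let $\mathcal Z$ contain one vector minimizing $\mathrm{lev}$ from each group. Finally, set
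$$\varphi_j^a(s)=a^\top\Sigma^{-1}a_A/p_A,\qquad\text{where $A$ is the cell of $y_j$ containing $s$.}$$

**Parameters.** For a failure probability $\delta\in(0,1)$, let $\ell$ be the least integer with $2^\ell\ge2n$ and $(2T+288n^2\ell^4)e^{-\ell}\le\delta$. Thus $\ell=\mathcal O(\log(2nT/\delta))$. Set
$$\bar\kappa=2n\ell,\qquad \bar m=12n\ell^2,\qquad b(\eta)=\lceil25\ell^2\tau/\eta^2\rceil,\qquad b_0=25600\,\ell^3\tau n^2,$$
$$\eta_2=\frac1{64n\bar\kappa^2},\qquad \eta_1=\min\Big\{\eta_2,\frac{\alpha}{4\sigma\sqrt{\bar m}}\Big\}.$$

**Algorithm 2: Decode($x$)**

1. If $m=0$, go to step 4. Otherwise draw $b_0$ samples. On sample $s_t$, query $x$ and $y_{J_t}$, where $J_t$ is independent and uniform on $\{1,\dots,m\}$. Let $\tilde p_B$ be the frequency of each observed cell $B$ of $x$.
2. For each such $B$, search for $a_B\in\mathcal Z$ with $\hat Q(B,a_B)<1/(2n)$, where
$$\hat Q(B,a)=\tilde p_B-\frac{2m}{b_0}\sum_t\mathbb 1_B(s_t)\varphi^a_{J_t}(s_t)+[q_a].$$
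3. If all searches succeed and $\sum_B\mathrm{lev}(a_B)/\tilde p_B\le2$, set $w_B=a_B^\top\Sigma^{-1}\sum_Aa_A$ and **return** $\sum_Bw_Bg_B/\sum_Bw_B$.
4. *(Insertion.)* Increase $m$ by one and set $y_m=x$. Query $x$ on $b(\eta_1)$ samples, and store its observed cells with their frequencies $p_B$. For each $j\le m$, query $(x,y_j)$ on $b(\eta_2)$ samples and store the joint frequencies in $G$.
5. For each cell $B$ of $x$ in turn, search for $a\in\{-1,0,1\}^\kappa$ with $[\mathbb 1_B-q_a]<1/(2n)$. If one exists, store it as $a_B$. Otherwise append $B$ to the basis and pad the existing codes with a zero. Then **return** $\sum_Bp_Bg_B$.

If $m$ reaches $\bar m$, or an instruction is undefined, Decode returns $0$ from then on without sampling. Neither happens on the success event below.

**Proposition 4.2.** *Under Assumption 2.2, suppose Decode is called $T'\le T$ times, at points that may depend on the past. With probability at least $1-\delta$, every call $\mathrm{Decode}(x)$ returns a vector within $\alpha$ of $\nabla F(x)$. The calls always use at most*
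$$\mathcal O\big(\ell^3\tau n^2T'+\ell^6\tau n^2\sigma^2/\alpha^2+\ell^{10}\tau n^8\big)$$
*samples in total.*

The term $\sigma^2/\alpha^2$ is not multiplied by the number of calls. This is what lowers the exponent.

**Theorem 4.3.** *Set $\alpha=\epsilon/12$, $T=\lceil L\Delta/\alpha^2\rceil$ and $\delta=1/(6T)$. In both cases below, CD-SPIDER belongs to $\mathbf A(2)$ and achieves $\mathbb E\|\nabla F(\hat x)\|\le\epsilon$.*

*(1) In the smooth setting, take $R=1$. The number of samples is*
$$\tilde{\mathcal O}\Big(\frac{\tau n^2(L\Delta+\sigma^2)}{\epsilon^2}+\tau n^8\Big).$$

*(2) In the mean-squared smooth setting, let $\bar\tau=\min\{\tau,\tau_{mix}\}$ and $R=\lceil n\sqrt{\tau/\bar\tau}\rceil$. Take $(M_2,\Gamma)=(R\tau,1)$ if $\bar\tau=\tau$, and $(R,\tau_{mix}\lceil\log_2(2nR)\rceil)$ otherwise. The number of samples is*
$$\tilde{\mathcal O}\Big(\frac{n\sqrt{\tau\bar\tau}\,L\Delta+\tau n^2\sigma^2}{\epsilon^2}+\tau n^8\Big).$$
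*If $\tau_{mix}$ is unknown, the statement holds with $\bar\tau=\tau$.*

Taking $n=\tau$ and comparing with Theorem 3.1 gives the min-max rate.

**Corollary 4.4.** *Fix $M\ge2$. Under the conditions of Theorem 3.1(1), if also $\sigma^2\le L\Delta$ and $\tau^6\epsilon^2\le L\Delta$, then*
$$N^\epsilon_{sm}(M)=\tilde\Theta\big(\tau^3L\Delta/\epsilon^2\big).$$

For example, let $L=\Delta=\sigma=1$ and $\tau=\lfloor\epsilon^{-\beta}\rfloor$ with $0<\beta\le1/3$. The complexity is $\epsilon^{-2-3\beta}$ up to logarithms.

In the mean-squared smooth setting, the coefficient of $L\Delta/\epsilon^2$ in our upper bound is at most $\tilde{\mathcal O}(\tau^2)$. For chains of polylogarithmic mixing time it is $\tilde{\mathcal O}(\tau^{3/2})$, which matches Theorem 3.1(1).

**Remark 4.5.** Theorem 3.1 of [13] states lower bounds $\Omega(\tau\epsilon^{-4})$ and $\Omega(\tau\epsilon^{-3})$ for chains of hitting time $\mathcal O(\tau)$. CD-SPIDER is zero-respecting, because its iterates are linear combinations of returned gradients. Theorem 4.3 therefore contradicts those bounds for $M\ge2$.

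The gap is in the construction of [13, Appendix A.1]. Its state $v_1^*$ has stationary mass $\mathcal O(q/\tau)$, and $q$ is later chosen of order $\epsilon^2/\sigma^2$. By the return-time identity, that chain has hitting time $\Omega(\tau\sigma^2/\epsilon^2)$ and lies outside the stated class.

## 5 Proof Idea of the Lower Bounds

The hard function forces the algorithm to learn $K$ directions $u_1,\dots,u_K\in\mathbb R^r$ in order. Each direction is visible only as the mean of a noisy vector.

A *$(D,\gamma)$-family for $M$ points* consists of a law $\pi$ and independent random maps $\xi_1,\dots,\xi_K:\mathcal S\to\mathbb R^r$ with two properties.

- **(a)** The mean $u_k=\pi\xi_k$ is uniform on $\{\pm r^{-1/2}\}^r$, and $\|\xi_k-u_k\|_\pi^2\le D$, where $D\ge1$.
- **(b)** Fix $\xi_1,\dots,\xi_{k-1}$ and a set $I\subseteq\{1,\dots,k\}$ with $k\in I$ and $|I|\le M$. Let $P_I$ be the law of $(\xi_i(s))_{i\in I}$ for $s\sim\pi$. There is a law $Q_I$, not depending on $\xi_k$, with $\mathbb E_{\xi_k}\mathrm{KL}(Q_I\|P_I)\le\gamma$.

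Appendix A.2 turns such a family into a sample function $f_0$ on $\mathbb R^{Kr}$, with mean $F_0$. Below, $c_1,c_2\ge1$ are numerical constants.

**Lemma 5.1.** *We have $F_0\in\mathcal F(8K,c_1)$. Assumptions 2.2 and 2.3 hold for $f_0$, both with constant $c_1\sqrt D$.*

**Lemma 5.2.** *Let $N_0=\lceil1/(128\gamma)\rceil$, $N\le KN_0/2$ and $r\ge c_2\log(32MK(N+1))$. Run any algorithm in $\mathbf A(M)$ on $f_0$ with $N$ independent samples from $\pi$. Then $\|\nabla F_0(\hat x)\|\ge1/8$ with probability at least $3/4$.*

It remains to make $\gamma$ small without using rare states.

**Lemma 5.3.** *(1) For $D\ge4r$ there is a $(D,r/D)$-family for one point, with $\pi_{min}\ge1/(4r)$.*

*(2) For every integer $h\ge9M2^M\log(3K)$ there is a $(64rh^3,\,M2^Mh^{-3})$-family for $M$ points, with $\pi_{min}\ge1/(8rh)$.*

In part (2), each coordinate of $u_k$ is decided by one special state attached to a large cell. Checking whether two cells share their special state takes about $h^2$ samples. There are about $h$ candidates to check, which explains the cubic cost.

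## 6 Limitation

Our bounds count samples and gradient evaluations. The searches in Decode take time exponential in $n$, and the routine relies on exact equality of returned gradients. It needs an upper bound on the hitting time, and it improves on MaC-SPIDER only when $\epsilon$ is below an inverse polynomial in the chain parameters.

We do not show that the coefficient of $\sigma^2/\epsilon^2$ or the additive term is optimal. For slowly mixing chains in the mean-squared smooth setting, a gap between $\tau^{3/2}$ and $\tau^2$ remains.

## 7 Conclusion

Two gradients per sample give an $\tilde{\mathcal O}(\epsilon^{-2})$ rate along a single trajectory of a finite chain, even when the states are hidden and their probabilities are unknown. For smooth objectives the worst-case dependence on the hitting time is cubic. With one gradient per sample, no such rate with polynomial dependence on the hitting time exists.

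## A Constructions of the Markov Chain and "Hard" Function

### A.1 Construction of Markov chains

Both constructions use $P(s,\cdot)=\pi$, so $\tau_{hit}=1/\pi_{min}$. Let $\theta_{kj}$, for $k\le K$ and $j\le r$, be independent uniform signs. Let $e_j$ be the unit vectors of $\mathbb R^r$.

**Proof of Lemma 5.3(1).** Put $\beta=\sqrt{r/D}\le1/2$. The states are pairs $(j,b)$ with $j\le r$ and $b=\pm1$. Define
$$\pi(j,b)=\frac{1+\beta b}{2r},\qquad \xi_k(j,b)=\sqrt D\,\theta_{kj}\,b\,e_j.$$
Then $u_k=\theta_k/\sqrt r$ and $\|\xi_k\|^2=D$, which gives (a). For (b), take $Q_{\{k\}}$ uniform on the vectors $\pm\sqrt De_j$. The divergence equals $-\frac12\log(1-\beta^2)\le\beta^2$. ∎

**Proof of Lemma 5.3(2).** Fix sets $C_1,\dots,C_K\subseteq\{1,\dots,h\}$ such that, for any at most $M$ of them, each membership pattern is realized by at least $h2^{-M-1}$ elements. Such sets exist: by the Chernoff and union bounds, uniformly random sets fail with probability at most $(3K)^M\exp(-h2^{-M}/8)<1$.

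The states are triples $(j,i,b)$ with $j\le r$, $i\le2h$ and $b=\pm1$. With $S=4rh$ and $\beta=1/(2\sqrt h)$, set $\pi(j,i,b)=(1+\beta b)/S$.

Draw $\iota_{kj}$ independently and uniformly from $\{h+1,\dots,2h\}$. Let $B_k$ consist of all states with $i\in C_k$, together with the $r$ *special states* $(j,\iota_{kj},\theta_{kj})$. For $s=(j,i,b)$ define
$$\xi_k(s)=\frac{S\,\mathbb 1_{B_k}(s)\,e_j-(2|C_k|+1)(e_1+\dots+e_r)}{\beta\sqrt r}.$$
The part of $B_k$ with first coordinate $j$ has mass $(2|C_k|+1+\beta\theta_{kj})/S$. Hence $u_k=\theta_k/\sqrt r$. The variance is at most $S^2/(\beta^2r)=64rh^3$, which gives (a).

For (b), the observed tuple is a fixed function of $Y=(j,(\mathbb 1_{B_l}(s))_{l\in I})$. By data processing, it suffices to compare laws of $Y$. The choice of the sets $C_l$ gives every value of $Y$ probability at least $h2^{-M}/S\ge1/S$, using only states with $i\le h$.

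Let $P^\circ$ be the law of $Y$ when the special states are removed from $B_k$. Obtain $Q$ from $P^\circ$ by moving, for each $j$, mass $1/S$ from the zero pattern to the pattern whose only nonzero bit is $k$.

The true law $P_Y$ is obtained from $P^\circ$ by moving mass $(1+\beta\theta_{kj})/S$ for each $j$. This move is between the same two patterns, unless that special state also belongs to another $B_l$ with $l\in I$. Such a collision has probability at most $(M-1)/(2h)$.

The contribution of $j$ to $\sum_y(Q(y)-P_Y(y))^2$ is $2\beta^2/S^2$ without a collision, and at most $7/S^2$ with one. Bounding KL by the chi-square divergence gives
$$\mathbb E\,\mathrm{KL}(Q\|P_Y)\le\frac{S2^M}{h}\cdot\frac r{S^2}\cdot\frac{1+7(M-1)}{2h}\le\frac{M2^M}{h^3}.\qquad∎$$

### A.2 Construction of function F

Fix smooth nondecreasing functions $\psi:\mathbb R\to[0,1]$ and $\phi:\mathbb R\to[0,4]$ with compactly supported derivatives. Require $\psi=0$ on $(-\infty,\frac12]$, $\psi=1$ on $[1,\infty)$, and $\phi(v)=2+v$ on $[-1,1]$. With $z_0=1$, define
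$$H(z)=\sum_{k=1}^K\big[\psi(-z_{k-1})\phi(-z_k)-\psi(z_{k-1})\phi(z_k)\big].$$
Then $|H|\le4K$, and $|\partial_kH|\le c_0$ for a numerical constant $c_0$. The Hessian is tridiagonal with bounded entries. Every term of $\partial_kH$ is nonpositive, so
$$|z_{k-1}|\ge1>|z_k|\quad\Longrightarrow\quad\partial_kH(z)\le-1.\tag{1}$$

Let $c_*=8c_0+2$. For $y\in\mathbb R^r$, put $w(y)=\sqrt{1+\|y\|^2/c_*^2}$ and $\varrho(y)=y/w(y)$. Then $\|\varrho\|\le c_*$. The Jacobian $(I-\varrho\varrho^\top/c_*^2)/w$ of $\varrho$ has norm at most 1 and is $3/c_*$-Lipschitz.

For $x=(x^1,\dots,x^K)\in(\mathbb R^r)^K$, set $z_k(x)=\langle u_k,\varrho(x^k)\rangle$. Define
$$d_k(z)=\sum_{i\ge k}(|z_i|-\tfrac14)_+^2,\qquad W_k(z)=\big(\psi(z_{k-1})+\psi(-z_{k-1})\big)\,(1-32d_k(z))_+^2,$$
$$F_0(x)=H(z(x))+\frac{\|x\|^2}{16},\qquad f_0(x;s)=F_0(x)+\sum_{k=1}^KW_k(z(x))\,\langle u_k-\xi_k(s),\varrho(x^k)\rangle.$$
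The mean of $f_0$ under $\pi$ is $F_0$.

Each $W_k$ vanishes outside the closed set $Z_k=\{|z_{k-1}|\ge\frac12,\ d_k\le\frac1{32}\}$. These sets are pairwise disjoint, because $z\in Z_l$ with $l>k$ implies $d_k(z)\ge\frac1{16}$.

**Proof of Lemma 5.1.** The gap is at most $8K$. The $k$-th block of $\nabla F_0$ is
$$\partial_kH(z(x))\,\mathrm D\varrho(x^k)u_k+x^k/8.\tag{2}$$
The map $x\mapsto z(x)$ is 1-Lipschitz, so the bounds above make $\nabla F_0$ Lipschitz with a numerical constant.

The function $d_k$ is convex. Its gradient is 2-Lipschitz and has norm $2\sqrt{d_k}$. Thus $(1-32d_k)_+\nabla d_k$ is bounded and Lipschitz on the convex set $\{d_k\le\frac1{32}\}$. It vanishes on the boundary of that set and outside it, so it is globally Lipschitz. Hence $W_k$ is bounded and has a bounded Lipschitz gradient, with numerical constants.

It follows that
$$\nabla f_0(x;s)-\nabla F_0(x)=\sum_kV_k(x)(u_k-\xi_k(s)),$$
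where the matrices $V_k$ are bounded and Lipschitz in operator norm, with numerical constants. At most one of them is nonzero at any point. Thus one term contributes to the variance, and at most two contribute to a gradient difference. Property (a) finishes the proof. ∎

Let $O_k=\{x:|z_i(x)|<\frac14\text{ for all }i\ge k\}$. Let $f^{(k)}$ be obtained from $f_0$ by replacing $u_k,\dots,u_K$ with zero everywhere, while keeping the maps $\xi_i$.

**Lemma A.1.** *(1) $\|\nabla F_0\|\ge1/8$ on $O_K$.*

*(2) $f^{(k)}=f_0$ on the open set $O_k$.*

*(3) Given $u_1,\dots,u_{k-1}$, the gradient $\nabla f^{(k)}(x;s)$ can be computed from $x$ and at most one vector $\xi_i(s)$. The index $i\le k$ is determined by $x$, and $i=k$ only if $|z_{k-1}(x)|\ge\frac12$.*

*Proof.* For (1), take the first $k$ with $|z_k|<1$, so that (1) above applies. Write $w=w(x^k)$. If $w\le2$, the inner product of the block (2) with $u_k$ is
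$$\partial_kH\cdot\frac{1-z_k^2/c_*^2}{w}+\frac{wz_k}8\le-\frac38+\frac14.$$
If $w>2$, then $\|x^k\|>c_*$ and the block has norm at least $c_*/8-c_0=1/4$.

For (2), on $O_k$ all terms with index greater than $k$ vanish. The terms with index less than $k$ do not involve $u_k,\dots,u_K$. Since $d_k=0$ and $\phi$ is affine on $[-1,1]$, the two terms with index $k$ add up to
$$2\psi(-z_{k-1})-2\psi(z_{k-1})-\big(\psi(z_{k-1})+\psi(-z_{k-1})\big)\langle\xi_k(s),\varrho(x^k)\rangle,$$
in which $u_k$ has cancelled.

Part (3) holds because $(z_1,\dots,z_{k-1},0,\dots,0)$ lies in at most one $Z_i$, and in none with $i>k$. ∎

## B Lower Bound on the Time to Make Progress

**Proof of Lemma 5.2.** Take $c_2=32c_*^2$, and treat the output as a query in round $N+1$. Let $t_k$ be the first round with a query outside $O_k$, or $\infty$ if there is none. Set $t_0=1$. Then $t_0\le t_1\le\dots\le t_K$.

Call stage $k$ *fast* if $t_k\le N+1$ and $t_k<t_{k-1}+N_0$. We show that each stage is fast with probability at most $1/8$.

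Condition on $\xi_1,\dots,\xi_{k-1}$ and on the algorithm's random bits. Consider the *surrogate run*, in which all queries are answered by $\nabla f^{(k)}$. By Lemma A.1(2), its queries agree with the true ones through round $t_k$. By Lemma A.1(3), each round is answered from a tuple $(\xi_i(s_t))_{i\in I}$, where $|I|\le M$ and $I$ is determined by the queries.

Let $t'$ be the first surrogate round with a query satisfying $|z_{k-1}|\ge\frac14$. Before round $t'$ we have $k\notin I$. Also $t_{k-1}\le t'$: if $t'\le t_k$, that query occurs in the true run, and otherwise $t_{k-1}\le t_k<t'$.

Stop the surrogate run just after the queries of round $\min\{N+1,t'+N_0-1\}$ are chosen. If stage $k$ is fast, the stopped run contains a query outside $O_k$.

Define the *null run* in the same way, except that the tuple is drawn afresh from $Q_I$ whenever $k\in I$. Its queries are independent of $\xi_k,\dots,\xi_K$. For a fixed $x$ and $i\ge k$, Hoeffding's inequality gives
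$$\mathbb P(|z_i(x)|\ge\tfrac14)\le2e^{-r/c_2}.$$
So the null run leaves $O_k$ with probability at most $2MK(N+1)e^{-r/c_2}\le1/16$.

Now compare the joint laws of $(\xi_k,\dots,\xi_K)$ and the stopped sequence of tuples in the two runs. At most $N_0-1$ answered rounds have $k\in I$. In the null run, the sets $I$ are independent of $\xi_k$. The chain rule and property (b) therefore give
$$\mathrm{KL}(\text{null}\,\|\,\text{surrogate})\le(N_0-1)\gamma\le1/128.$$
By Pinsker's inequality, the total variation distance is at most $1/16$. Stage $k$ is thus fast with probability at most $1/8$.

If $t_K\le N+1$, at most $N/N_0\le K/2$ stages are not fast. The expected number of fast stages is at most $K/8$, so Markov's inequality gives $\mathbb P(t_K\le N+1)\le1/4$. On the complementary event $\hat x\in O_K$, and Lemma A.1(1) applies. ∎

## C Lower Bounds for the Smooth and Mean-squared Smooth Settings

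**Proof of Theorem 3.1.** Let $\omega=0$ in the smooth setting and $\omega=1/2$ in the mean-squared smooth setting. Put
$$r=\lceil c_2(3\Lambda+\log(64M))\rceil,\qquad \lambda=\frac{16c_1\epsilon D^\omega}L,\qquad K=\Big\lfloor\frac{\Delta}{128\epsilon\lambda}\Big\rfloor,$$
and set $f(x;s)=16\epsilon\lambda f_0(x/\lambda;s)$. By Lemma 5.1, this instance meets the conditions on $F$ and $g$ whenever $256c_1^2\epsilon^2D\le\sigma^2$.

Both choices of $D$ below give $1\le K\le e^\Lambda$ and $N_0\le e^\Lambda$ when $C$ is large. The condition on $r$ in Lemma 5.2 then holds for all $N\le KN_0/2$.

For such $N$, every algorithm has $\|\nabla F(\hat x)\|\ge2\epsilon$ with probability at least $3/4$. Some realization of the family therefore has $\mathbb E\|\nabla F(\hat x)\|>\epsilon$. Hence the sample complexity exceeds
$$\frac{KN_0}2=\Omega\Big(\frac{L\Delta}{\epsilon^2D^\omega\gamma}\Big).\tag{3}$$

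*Part (1).* Use Lemma 5.3(2) with $h=\lfloor\tau/(8r)\rfloor$. Since $\tau\ge C\Lambda^2$, this $h$ is admissible, and the chain lies in $\mathcal M(\tau)$. We have $D=64rh^3\le\tau^3$, so the variance condition and $K\ge1$ follow from $\min\{L\Delta,\sigma^2\}\ge C\tau^3\epsilon^2$. Up to constants depending on $M$, we have $D\asymp\tau^3/\Lambda^2$ and $1/\gamma\asymp\tau^3/\Lambda^3$. Substitution in (3) gives both bounds.

*Part (2).* Use Lemma 5.3(1) with $D=\sigma^2/(256c_1^2\epsilon^2)$. The hypotheses give $D\ge4r$, $\tau\ge4r$ and $K\ge1$. Substituting $\gamma=r/D$ in (3) gives both bounds. ∎

## D Convergence Analysis of CD-SPIDER

### D.1 Proof of Lemma 4.1

We use the standard martingale decomposition from the Poisson equation (see [9]). Let $h_w(s)$ be the expected time to reach $w$ from $s$, with $h_w(w)=0$. Define vectors $U(s),X(s)\in\mathbb R^{\mathcal S}$ by
$$U_w(s)=\sqrt{\pi(w)}\,h_w(s),\qquad X_w(s)=\frac{\mathbb 1\{s=w\}-\pi(w)}{\sqrt{\pi(w)}}.$$
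First-step analysis and the return-time identity give $PU-U=X$. Since $0\le h_w\le\tau$,
$$\|U(s)\|\le\tau,\qquad \|U(s)-U(s')\|\le\tau,\qquad -\langle U(s),X(s)\rangle=\sum_w\pi(w)h_w(s)\le\tau.$$

Number the batch $s_1,\dots,s_b$, and let $Y_t=\sum_{i\le t}(PU(s_i)-U(s_{i+1}))$. This is a martingale with increments of norm at most $\tau$, and
$$\sum_{t\le b}X(s_t)=Y_b+U(s_{b+1})-U(s_1).$$
The left side has norm $b\chi(\hat\pi)$. Its expectation has norm $b\chi(\mathbb E\hat\pi)$, which proves the first claim.

At state $s$, the next increment has second moment
$$P\|U\|^2(s)-\|U(s)+X(s)\|^2\le P\|U\|^2(s)-\|U(s)\|^2+2\tau.$$
Telescoping gives $\mathbb E\|Y_b\|^2\le\tau^2+2\tau b\le3\tau b$ from every starting state. The second claim follows because $(\sqrt3+1)^2<8$.

By Doob's inequality, $\max_{t\le b}\|Y_t\|\ge3\sqrt{\tau b}$ has probability at most $1/3$. Cut the path of $Y$ whenever its displacement since the previous cut reaches $3\sqrt{\tau b}$. Each piece has displacement at most $4\sqrt{\tau b}$. By the strong Markov property, $\ell$ cuts occur by time $b$ with probability at most $3^{-\ell}$. Otherwise $\|Y_b\|\le4\ell\sqrt{\tau b}$, which proves the third claim. ∎

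By Cauchy–Schwarz, for every function $h$ and every partition of $\mathcal S$ into sets $B$,
$$\|\hat\pi h-\pi h\|\le\chi(\hat\pi)\|h\|_\pi,\qquad \sum_B\frac{(\hat\pi(B)-\pi(B))^2}{\pi(B)}\le\chi(\hat\pi)^2.\tag{4}$$

### D.2 Proof of Proposition 4.2

Call a batch of length $b(\eta_i)$ *good* if $\chi(\hat\pi)\le\eta_i$. Call a batch of length $b_0$ good if $\chi(\hat\pi)\le1/(32n)$. By Lemma 4.1, each batch is good with conditional probability at least $1-e^{-\ell}$. Every good batch satisfies
$$\tfrac23\pi\le\hat\pi\le\tfrac43\pi,\tag{5}$$
and in particular it contains every state.

A *failure* is a batch that is not good, or a violation of (7) below. We analyze the run up to its first failure.

**Step 1: the stored codes are exact.** Each entry of $G$ has error at most $\eta_2$. For $q=\sum_Ac_A\mathbb 1_A$ with $\sum_A|c_A|\le2\bar\kappa$, it follows that
$$\big|[q]-\|q\|_\pi^2\big|\le4\bar\kappa^2\eta_2=\frac1{16n}.\tag{6}$$
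A nonzero integer-valued function has $\|q\|_\pi^2\ge1/n$. So, for integer coefficients, $[q]<1/(2n)$ holds exactly when $q=0$.

While $\kappa<\bar\kappa$, this has three consequences. All stored codes satisfy $q_{a_A}=\mathbb 1_A$. The groups defining $\mathcal Z$ are exactly the classes of equal functions $q_a$. A cell enters the basis only if its indicator is not a $\{-1,0,1\}$-combination of earlier basis indicators.

The last property makes the $2^\kappa$ subset sums of the basis indicators distinct. Indeed, two equal sums would give a nontrivial relation, whose last term would be such a combination. Each sum maps $\mathcal S$ into $\{0,\dots,\kappa\}$, so
$$2^\kappa\le(\kappa+1)^n.$$
At $\kappa=\bar\kappa$ this would read $4^\ell\le2n\ell+1$, which is false because $2n\le2^\ell$. Hence $\kappa$ never reaches $\bar\kappa$.

**Step 2: the short test is exact.** Fix $a\in\mathcal Z$ and put $c_A=a^\top\Sigma^{-1}a_A/p_A$. By the definition of $\Sigma$,
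$$\sum_Ac_Aa_A=a,\qquad \sum_Ap_Ac_A^2=\mathrm{lev}(a)\le1.$$
Therefore $\sum_j\varphi_j^a=q_a$, and $|\varphi_j^a|\le\sqrt{3n/2}$ by (5).

Condition on the past and on the states of a good test batch, whose empirical law is $\hat\pi$. The indices $J_t$ remain independent and uniform. Fix a cell $B$ of $x$, and put
$$\rho=\|\mathbb 1_B-q_a\|_\pi^2,\qquad \nu=\sum_s|\mathbb 1_B(s)-q_a(s)|,\qquad \nu'=\max\{1,\nu\}.$$
The number $\nu$ is an integer, and $\rho\ge\nu/n$.

The conditional mean of $\hat Q(B,a)$ is $\bar Q=\hat\pi(\mathbb 1_B(1-2q_a))+[q_a]$. We have $\rho=\pi(\mathbb 1_B(1-2q_a))+\|q_a\|_\pi^2$ and
$$\|\mathbb 1_B(1-2q_a)\|_\pi\le1+2\sqrt\rho\le2+\rho.$$
Thus (4) and (6) give
$$|\bar Q-\rho|\le\frac1{8n}+\frac\rho{32}.$$

The variables $2m\mathbb 1_B(s_t)\varphi^a_{J_t}(s_t)$ are independent and differ from their means by at most $5m\sqrt n$. Since $\hat\pi(A)\le2p_A$, their average second moment is at most $4m\sum_A\hat\pi(A)c_A^2\le8m$. By Bernstein's inequality, the bound
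$$|\hat Q(B,a)-\bar Q|\le\frac{\nu'}{4n}\tag{7}$$
fails with probability at most
$$2\exp\Big(-\frac{b_0(\nu'/(4n))^2}{16m+m\nu'}\Big)\le2\exp\Big(-\frac{b_0\nu'}{272\,\bar mn^2}\Big)\le2e^{-7\ell\nu'}.$$
The last inequality uses $\tau\ge n$.

Distinct members of $\mathcal Z$ define distinct integer-valued functions. At most $(2n)^\nu\le e^{\ell\nu}$ of them have a given distance $\nu$ from $\mathbb 1_B$. There are at most $n$ cells. Hence (7) holds for all pairs $(B,a)$, except with probability
$$2n\Big(e^{-7\ell}+\sum_{\nu\ge1}e^{-6\ell\nu}\Big)\le e^{-\ell}.$$

Under (7), if $q_a=\mathbb 1_B$ then $\hat Q\le3/(8n)$. Otherwise
$$\hat Q\ge\frac{31\nu}{32n}-\frac1{8n}-\frac\nu{4n}\ge\frac{19}{32n}.$$
So the search in step 2 of Decode accepts $a$ exactly when $q_a=\mathbb 1_B$.

**Step 3: there are few insertions.** Give the empty matrix determinant 1. If an insertion enlarges the basis, the new matrix dominates $\mathrm{diag}(\Sigma,I)$, so the determinant does not decrease. There are at most $\kappa$ such insertions.

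Consider any other insertion, with stored codes $a_B$. Compute $\mathrm{lev}$ with the matrix $\Sigma$ from before the insertion, and suppose that $\sum_B\mathrm{lev}(a_B)/p_B\le1$. Then each $\mathrm{lev}(a_B)\le1$. So $\mathcal Z$ contained a code for $B$ with no larger value of $\mathrm{lev}$, and the short test found it. Since $\tilde p_B\ge p_B/2$ by (5), Decode would have returned in step 3.

Hence the sum exceeds 1. The inequality $\det(I+X)\ge1+\mathrm{tr}\,X$ for $X\succeq0$ now gives
$$\det\Big(\Sigma+\sum_B\frac{a_Ba_B^\top}{p_B}\Big)\ge\det\Sigma\cdot\Big(1+\sum_B\frac{\mathrm{lev}(a_B)}{p_B}\Big)>2\det\Sigma.$$

After $m$ insertions, each diagonal entry of $\Sigma$ is at most $2mn^2$. Hadamard's inequality yields $2^{m-\kappa}\le(2mn^2)^\kappa$, and so $2^m\le(4mn^2)^{\bar\kappa}$. At $m=\bar m$ this would read $2^{6\ell}\le48n^3\ell^2$. That is false, because $48n^3\le6\cdot8^\ell$ and $6\ell^2<8^\ell$.

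The same argument excludes a request for an $\bar m$-th insertion, since completing it with exact masses would give the same contradiction. Thus $m$ never reaches $\bar m$.

**Step 4: accuracy.** After an insertion, (4) bounds the error of the returned vector by $\sigma\eta_1\le\alpha$.

Suppose instead that Decode returns in step 3. Put $\mu=(\pi(E_i))_{i\le\kappa}$ and $\hat\mu=\Sigma^{-1}\sum_Aa_A$. Exactness of the codes gives $a_A^\top\mu=\pi(A)$ and $a_B^\top\mu=\pi(B)$.

The vector $\hat\mu$ minimizes $\sum_A(a_A^\top\mu'-p_A)^2/p_A$ over $\mu'$. Orthogonal projection is nonexpansive, so (4) and (5) give
$$(\hat\mu-\mu)^\top\Sigma(\hat\mu-\mu)\le\sum_A\frac{(p_A-\pi(A))^2}{p_A}\le\frac32m\eta_1^2.$$
The acceptance condition and (5) imply $\sum_B\mathrm{lev}(a_B)/\pi(B)\le8/3$. Since $w_B=a_B^\top\hat\mu$, Cauchy–Schwarz yields
$$\sum_B\frac{(w_B-\pi(B))^2}{\pi(B)}\le4m\eta_1^2.$$
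In particular $|\sum_Bw_B-1|\le2\sqrt m\,\eta_1\le\frac12$. The error of the returned vector is therefore
$$\frac{\big\|\sum_B(w_B-\pi(B))(g_B-\nabla F(x))\big\|}{\sum_Bw_B}\le4\sigma\sqrt m\,\eta_1\le\alpha.$$

**Step 5: probability and cost.** There are at most $T$ test batches and $2\bar m^2$ insertion batches. A first failure occurs with probability at most $(2T+2\bar m^2)e^{-\ell}\le\delta$. On every run, the number of samples is at most
$$T'b_0+\bar m\,b(\eta_1)+\bar m^2b(\eta_2).$$
Substituting the parameters gives the stated bound. ∎

### D.3 Proof of Theorem 4.3

Consider an inner step of part (2), and let $h=g(x_t;\cdot)-g(x_{t-1};\cdot)$. Assumption 2.3 gives $\|h\|_\pi\le\alpha$. We claim that the sample average $\hat h$ satisfies, conditionally on the past,
$$\|\mathbb E\hat h-\pi h\|\le\frac\alpha R,\qquad \mathbb E\|\hat h-\pi h\|^2\le\frac{8\alpha^2}R.\tag{8}$$

For $(M_2,\Gamma)=(R\tau,1)$ this follows from Lemma 4.1 and (4).

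For the other choice, each kept sample has a conditional law within total variation $1/(nR)$ of $\pi$. Its density with respect to $\pi$ therefore lies in $[1-1/R,1+1/R]$. So each kept value has conditional bias at most $\alpha/R$ and conditional second moment at most $2\alpha^2$. Thus $\hat h-\pi h$ is the sum of a martingale average with second moment at most $2\alpha^2/R$ and a vector of norm at most $\alpha/R$. This proves (8).

Let $\zeta_t$ be the sum of the errors $\hat h-\pi h$ since the last call of Decode. It has fewer than $R$ terms. Separating the conditional means from the martingale part gives
$$\mathbb E\|\zeta_t\|\le\alpha+\sqrt8\,\alpha\le4\alpha.$$
In part (1), $\zeta_t=0$.

Let $\mathcal E$ be the success event of Proposition 4.2. On $\mathcal E$ we have $\|v_t-\nabla F(x_t)\|\le\alpha+\|\zeta_t\|$. Smoothness gives
$$F(x_{t+1})\le F(x_t)-\frac\alpha L\Big(\|\nabla F(x_t)\|-2\|v_t-\nabla F(x_t)\|-\frac\alpha2\Big),$$
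and this also holds when $v_t=0$. Summing over $t$ and using $L\Delta\le T\alpha^2$, we obtain on $\mathcal E$
$$\frac1T\sum_{t<T}\|\nabla F(x_t)\|\le\frac{7\alpha}2+\frac2T\sum_{t<T}\|\zeta_t\|.$$

On every run, $\|\nabla F(x_t)\|\le\sqrt{2L\Delta}+T\alpha\le3T\alpha$. Therefore
$$\mathbb E\|\nabla F(\hat x)\|\le\frac{7\alpha}2+8\alpha+3T\alpha\delta=12\alpha=\epsilon.$$

Decode is called $\lceil T/R\rceil$ times. In part (2), each inner step uses $\tilde{\mathcal O}(R\bar\tau)$ samples. Proposition 4.2 and the stated choices of $R$ give both sample bounds. ∎
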